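# Logarithmic Regret for Adversarial Online Control via Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Simchowitz (2020) proved that their Riccatitron algorithm has $O(\log^3T)$ regret for linear-quadratic control of a known system under adversarial disturbances. We give a short, self-contained proof of this theorem, with a smaller polynomial dependence on the system parameters. The proof rests on one telescoping identity and one lemma about constrained least squares. It needs no offline optimal policy, advantage functions, or finite-horizon Riccati recursion. The same lemma shows that the algorithm can be simplified too: playing the disturbance-action policy with the least regularized cost so far gives regret $O(\log^2T)$.

## 1 Introduction

Online control asks a learner to regulate a dynamical system without a statistical model of the noise, and to do nearly as well as the best controller chosen in hindsight. Because each action changes the states that follow, fast rates have required much longer arguments here than in online regression. This paper shows that, for fixed quadratic costs, little more than the regression argument is needed.

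We study the known system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0, \tag{1}$$
with states $x_t\in\mathbb R^{d_x}$, inputs $u_t\in\mathbb R^{d_u}$, and disturbances $\|w_t\|\le1$ chosen by an adaptive adversary. A policy $\pi$ pays $J_T(\pi)=\sum_{t=1}^T\ell(x_t^\pi,u_t^\pi)$, where $\ell(x,u)=x^\top R_xx+u^\top R_uu$. The learner's regret is
$$\mathrm{Reg}_T=J_T(\pi^{\mathrm{alg}})-\inf_{K\in\mathcal K_0}J_T(\pi^K),$$
where $\pi^K$ plays $u=-Kx$ and $\mathcal K_0$ is the class of $(\kappa,\gamma)$-strongly stable gains.

**The theorem of Foster and Simchowitz.** Theorem 1 of Foster and Simchowitz (2020) states that Riccatitron, suitably tuned, satisfies
$$\mathrm{Reg}_T\le\widetilde O\big(d_xd_u\log^3T\cdot\beta^{11}\Psi^{19}\Gamma^{11}\kappa^8(1-\gamma)^{-4}\big).$$
The system parameters $\beta,\Psi,\Gamma,\kappa\ge1$ are defined in Section 1.4, and $\widetilde O$ hides logarithms of system parameters.

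### 1.1 Contributions

We prove this theorem for the same algorithm, under the same assumptions.

**Theorem 1 (informal).** *Riccatitron has regret $\widetilde O\big(d_xd_u\log^3T\cdot\beta\Psi^2\Gamma^2\kappa^4(1-\gamma)^{-4}\big)$.*

If any efficient controller will do, the lookahead, delayed feedback, and parallel learners of Riccatitron can be dropped as well. This saves a logarithm.

**Theorem 2 (informal).** *Playing the regularized leader among disturbance-action policies gives regret $\widetilde O\big(d_xd_u\log^2T\cdot\beta^{9/2}\Psi^2\Gamma^{11/2}\kappa^4(1-\gamma)^{-3}\big)$.*

The two theorems share two lemmas, and neither depends on the other. The only outside result we use is that the algebraic Riccati equation has a positive semidefinite solution, which is already needed to state them.

### 1.2 Our approach: Telescoping and least squares

**An exact reduction.** The original proof compares each policy with the finite-horizon offline optimum, whose gains vary with time. Returning to the stationary quantities used by the algorithm takes a convergence rate for the Riccati recursion, stability bounds for products of time-varying matrices, and a chain of approximation lemmas.

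We instead add a terminal cost given by the stationary Riccati solution. The control cost then *equals* a regression loss plus a term common to all policies. The learner's terminal cost has the favorable sign and can be discarded, and the comparator's is a constant. All of the machinery above disappears, and the proof of Theorem 1 never has to bound the learner's state.

**One lemma for learning.** If the last label in a constrained least-squares problem is changed, the last fitted value moves by at most a leverage score times the change. These scores have a logarithmic sum. Changing the label to zero gives the analysis of Riccatitron's base learner. Changing it to the previous fit's prediction bounds the cost of switching leaders in Theorem 2.

### 1.3 Related work

**Fast rates in adversarial control.** Riccatitron and the reduction to delayed regression are due to Foster and Simchowitz (2020). Disturbance-action policies are due to Agarwal et al. (2019). We know of two other routes to polylogarithmic regret. Both allow changing strongly convex costs, and neither analyzes Riccatitron.

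Simchowitz (2020), who also allows partial observation, uses a Newton-type method for online optimization with memory. That analysis rests on an invertibility condition for the system's convolution operator, which must then be verified. Our Theorem 2 is in the same spirit, but needs no such condition, because the state is itself part of the vector being fitted.

Xu (2026) reduces control to online learning with switching costs. Combining exponential weights, a regret-variance inequality, and a cover of the feedback gains, that work obtains the better rate $O(d_xd_u\log T)$ with an algorithm that need not be efficient. Our error recursion (10) is an instance of Xu's tracking-error identity. What we add is that leverage scores bound its driving term for the least-squares leader.

**Classical ingredients.** Lemma 2.3 is a completion of squares of a standard kind. Related cost formulas appear in work on control with predictions by Zhang et al. (2021) and Yu et al. (2022), and the latter also pass through the Riccati terminal cost. Lemma 2.2 combines the be-the-leader inequality (Kalai and Vempala, 2005) with the log-determinant potential (Azoury and Warmuth, 2001; Vovk, 2001; Hazan et al., 2007). Handling delays by splitting rounds into residue classes goes back to Weinberger and Ordentlich (2002); see also Joulani et al. (2013). Refitting a controller to past data by least squares is familiar from retrospective cost adaptive control (Hoagg and Bernstein, 2010).

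### 1.4 Preliminaries

We assume $T\ge2$ and set $w_t=0$ for $t\notin\{1,\dots,T\}$. At time $t$ the learner knows $w_1,\dots,w_{t-1}$ from (1). Both algorithms are deterministic and our bounds hold for every disturbance sequence, so they cover adaptive adversaries.

**Notation.** Matrix norms are operator norms unless marked $\mathrm F$ for Frobenius. We write $\langle a,b\rangle_S=a^\top Sb$, $\|a\|_S^2=a^\top Sa$, and $\|(x,u)\|_\ell^2=\ell(x,u)$. In any norm,
$$\|a\|^2-\|b\|^2\le2r\|a-b\|\qquad\text{whenever }\|a\|,\|b\|\le r. \tag{2}$$

**Problem parameters.** The pair $(A,B)$ is stabilizable, and $R_x,R_u\succ0$ (otherwise $\beta=\infty$ and the theorem is vacuous). Let $P\succeq0$ solve the algebraic Riccati equation (Bertsekas, 2005)
$$P=R_x+A^\top PA-K_\infty^\top\Sigma K_\infty,\qquad\text{where }\ \Sigma=R_u+B^\top PB,\quad K_\infty=\Sigma^{-1}B^\top PA.$$
Put $F=A-BK_\infty$ and
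$$\Psi=\max\{1,\|A\|,\|B\|,\|R_x\|,\|R_u\|\},\quad \beta=\max\{1,\|R_x^{-1}\|,\|R_u^{-1}\|\},\quad \Gamma=\max\{1,\|P\|\},\quad\mu=\beta\Gamma.$$

**Linear control theory.** Expanding the squares and using the Riccati equation gives, for all $x,u$,
$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+K_\infty x\|_\Sigma^2. \tag{3}$$
Taking $u=-K_\infty x$ shows that $\|Fx\|_P^2\le\|x\|_P^2-\|x\|_{R_x}^2$, and in particular $P\succeq R_x\succ0$. Define $\gamma_\infty=\|I-P^{-1/2}R_xP^{-1/2}\|^{1/2}$. The cases $u=-K_\infty x$ and $x=0$ of (3) give
$$\|(x,-K_\infty x)\|_\ell\le\|x\|_P,\qquad\|Fx\|_P\le\gamma_\infty\|x\|_P,\qquad\|Bu\|_P\le\|u\|_\Sigma. \tag{4}$$
The first of these implies $\|K_\infty\|\le\sqrt\mu$.

**The benchmark.** A gain $K$ belongs to $\mathcal K_0$ if $\|K\|\le\kappa$ and $A-BK=HLH^{-1}$ with $\|H\|\|H^{-1}\|\le\kappa$ and $\|L\|\le\gamma<1$. Hence $\|(A-BK)^i\|\le\kappa\gamma^i$. We keep the standing assumption of Foster and Simchowitz that $\gamma_\infty\le\gamma$.

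### 1.5 Organization

Section 2 states and proves Theorem 1. Section 3 does the same for Theorem 2, and Section 4 concludes.

## 2 Riccatitron: Logarithmic regret from an exact identity

Every input can be written as $u_t=-K_\infty x_t-q_t$. We call $q_t$ the *bias*. The dynamics become
$$x_{t+1}=Fx_t-Bq_t+w_t. \tag{5}$$
Fix the constants
$$m=h=\Big\lceil\frac{\log T}{1-\gamma}\Big\rceil,\qquad R=2\kappa^2\sqrt\mu,\qquad Q=\frac{\sqrt{2\Gamma}\,\Psi R}{1-\gamma},\qquad d=md_xd_u,\qquad\Lambda=d\log(1+mT).$$
Note that $\gamma^m\le1/T$, that $\Lambda\ge d$, and that $Q^2=8\beta\Psi^2\Gamma^2\kappa^4(1-\gamma)^{-2}$.

For $M=(M^{[1]},\dots,M^{[m]})\in(\mathbb R^{d_u\times d_x})^m\cong\mathbb R^d$, the *disturbance-action policy* $\pi^M$ uses the bias $q_t^M=\sum_{i=1}^mM^{[i]}w_{t-i}$. Let
$$\mathcal M=\{M:\|M^{[i]}\|\le R\gamma^{i-1}\text{ for all }i\}.$$
Define the regression target and its truncation by
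$$q_t^\star=\sum_{i\ge0}\Sigma^{-1}B^\top(F^\top)^iPw_{t+i},\qquad q^\star_{t;h}=\sum_{i=0}^h\Sigma^{-1}B^\top(F^\top)^iPw_{t+i}.$$

**Algorithm 1 (Riccatitron).** At time $t$, play $u_t=-K_\infty x_t-q_t^{M_t}$, where
$$M_t=\operatorname*{arg\,min}_{M\in\mathcal M}\Big\{\varepsilon\|M\|_{\mathrm F}^2+\sum_{\substack{1\le s<t\\ s\equiv t\ (\mathrm{mod}\ h+1)}}\|q_s^M-q^\star_{s;h}\|_\Sigma^2+\|q_t^M\|_\Sigma^2\Big\}.$$

This is the algorithm of Foster and Simchowitz with Vovk–Azoury–Warmuth base learners, the option for which they obtain their stated bound. Each residue class is one base learner, and expanding the squares gives their update. Every $s$ in the sum has $s+h<t$, so only past disturbances are used.

**Theorem 1.** *With $\varepsilon=(Q/R)^2$, Riccatitron satisfies*
$$\mathrm{Reg}_T\le5(h+1)Q^2\Lambda+13Q^2=\widetilde O\big(d_xd_u\log^3T\cdot\beta\Psi^2\Gamma^2\kappa^4(1-\gamma)^{-4}\big).$$

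The proof has three steps.

1. Each benchmark bias is within $Q/T$ of a disturbance-action bias (Section 2.1).
2. Sequential least squares has low loss and is insensitive to its last label (Section 2.2).
3. The control cost is a least-squares loss in the biases (Section 2.3).

### 2.1 Disturbance-action policies

**Lemma 2.1.** *The following hold for all $t$.*

*(a) Every $M\in\mathbb R^d$ satisfies $\|q_t^M\|_\Sigma\le(Q/R)\sqrt m\,\|M\|_{\mathrm F}$. Every $M\in\mathcal M$ satisfies $\|q_t^M\|_\Sigma\le Q$ and $\|M\|_{\mathrm F}^2\le dR^2$.*

*(b) For $K\in\mathcal K_0$, the bias $q_t^K$ of $\pi^K$ satisfies $\|q_t^K\|_\Sigma\le Q$. There is an $M\in\mathcal M$, depending only on $K$, with $\|q_t^K-q_t^M\|_\Sigma\le Q/T$.*

**Proof.** We have $\|\Sigma\|^{1/2}\le\sqrt{2\Gamma}\,\Psi=(1-\gamma)Q/R$. Also $\|q_t^M\|\le\sum_i\|M^{[i]}\|$. This sum is always at most $\sqrt m\|M\|_{\mathrm F}$, and is at most $R/(1-\gamma)$ on $\mathcal M$. Each of the $d$ entries of an $M\in\mathcal M$ has size at most $R$. This proves (a).

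For (b), unrolling the dynamics under $\pi^K$ gives
$$q_t^K=(K-K_\infty)x_t^K=\sum_{i\ge1}(K-K_\infty)(A-BK)^{i-1}w_{t-i}.$$
The $i$th coefficient has norm at most $(\kappa+\sqrt\mu)\kappa\gamma^{i-1}\le R\gamma^{i-1}$, so $\|q_t^K\|_\Sigma\le Q$. Let $M$ consist of the first $m$ coefficients. The remaining terms contribute at most $Q\gamma^m\le Q/T$. ∎

### 2.2 Sequential least squares

**Lemma 2.2.** *Let $n\le T$ and $\varepsilon>0$. For $k=1,\dots,n$, let $f_k(z)=\|H_kz-y_k\|^2$, where $H_k$ is a linear map from $\mathbb R^d$ to a Euclidean space and $\|H_k\|^2\le\varepsilon m$. Define*
$$z_k(y)=\operatorname*{arg\,min}_{z\in\mathcal M}\Big\{\varepsilon\|z\|_{\mathrm F}^2+\sum_{j<k}f_j(z)+\|H_kz-y\|^2\Big\},\qquad z_k=z_k(y_k).$$

*(a) For every $z\in\mathcal M$, we have $\sum_kf_k(z_k)\le\sum_kf_k(z)+\varepsilon dR^2$.*

*(b) There are $\lambda_k\ge0$ with $\sum_k\lambda_k\le\Lambda$ such that $\|H_k(z_k(y)-z_k)\|\le\lambda_k\|y-y_k\|$ for every $y$.*

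**Proof.** (a) Let $L_k(z)=\varepsilon\|z\|_{\mathrm F}^2+\sum_{j\le k}f_j(z)$. Since $z_k$ minimizes $L_k$ over $\mathcal M$,
$$f_k(z_k)=L_k(z_k)-L_{k-1}(z_k)\le\min_{\mathcal M}L_k-\min_{\mathcal M}L_{k-1}.$$
Summing gives $\sum_kf_k(z_k)\le L_n(z)$, and $\|z\|_{\mathrm F}^2\le dR^2$ by Lemma 2.1(a).

(b) Work in orthonormal coordinates, and set
$$E_k=\varepsilon I+\sum_{j\le k}H_j^\top H_j,\qquad\lambda_k=\operatorname{tr}(E_k^{-1}H_k^\top H_k),\qquad\Delta=z_k(y)-z_k.$$
Adding the first-order optimality conditions for $z_k(y)$ and $z_k$, each tested at the other point, gives $\|\Delta\|_{E_k}^2\le\langle y-y_k,H_k\Delta\rangle$. Since $\|H_kE_k^{-1/2}\|^2\le\lambda_k$,
$$\|H_k\Delta\|^2\le\lambda_k\|\Delta\|_{E_k}^2\le\lambda_k\|y-y_k\|\,\|H_k\Delta\|,$$
which is the claimed inequality. Applying $1-s\le-\log s$ to the eigenvalues of $E_k^{-1}E_{k-1}$, which are positive, gives
$$\lambda_k=\operatorname{tr}(I-E_k^{-1}E_{k-1})\le\log\det E_k-\log\det E_{k-1}.$$
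These terms sum to at most $\Lambda$, because $E_0=\varepsilon I$ and $E_n\preceq\varepsilon(1+mT)I$. ∎

### 2.3 Control cost as a regression loss

**Lemma 2.3.** *There is a number $c(w)$, independent of the biases, such that every trajectory of (5) satisfies*
$$\sum_{t=1}^T\ell(x_t,u_t)+\|x_{T+1}\|_P^2=\sum_{t=1}^T\|q_t-q_t^\star\|_\Sigma^2+c(w). \tag{6}$$
*Moreover, $\|q_t^\star\|_\Sigma\le Q$, $\|q_{t;h}^\star\|_\Sigma\le Q$, and $\|q_t^\star-q_{t;h}^\star\|_\Sigma\le Q/T$.*

**Proof.** At time $t$, identity (3) reads $\ell(x_t,u_t)+\|x_{t+1}-w_t\|_P^2=\|x_t\|_P^2+\|q_t\|_\Sigma^2$. Expanding and summing over $t$, we find that the left side of (6) equals
$$\sum_{t=1}^T\Big(\|q_t\|_\Sigma^2+2\langle x_{t+1},w_t\rangle_P-\|w_t\|_P^2\Big).$$
By (5), $x_{t+1}=\sum_{s=1}^tF^{t-s}(w_s-Bq_s)$. The terms involving $q_s$ are therefore
$$\|q_s\|_\Sigma^2-2\sum_{i\ge0}\langle F^iBq_s,w_{s+i}\rangle_P=\|q_s\|_\Sigma^2-2\langle q_s,q_s^\star\rangle_\Sigma.$$
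Completing the square proves (6).

The $\Sigma$-inner product of a vector $q$ with the $i$th summand of $q_t^\star$ is $\langle F^iBq,w_{t+i}\rangle_P$. By (4), this is at most $\gamma^i\sqrt\Gamma\|q\|_\Sigma$. That summand thus has $\Sigma$-norm at most $\sqrt\Gamma\gamma^i\le(1-\gamma)Q\gamma^i$. Summing geometric series gives the three bounds. ∎

### 2.4 Proof of Theorem 1

Fix $K\in\mathcal K_0$, take $M$ from Lemma 2.1(b), and let $f_t(z)=\|q_t^z-q_{t;h}^\star\|_\Sigma^2$.

Subtract (6) for $\pi^K$ from (6) for the learner. The learner's terminal cost is nonnegative, while $\|x_{T+1}^K\|_P\le\sqrt\Gamma\kappa/(1-\gamma)\le Q$. Hence
$$
\begin{aligned}
J_T(\pi^{\mathrm{alg}})-J_T(\pi^K)&\le Q^2+\sum_{t=1}^T\Big(\|q_t^{M_t}-q_t^\star\|_\Sigma^2-\|q_t^K-q_t^\star\|_\Sigma^2\Big)\\
&\le13Q^2+\sum_{t=1}^T\big(f_t(M_t)-f_t(M)\big).
\end{aligned}\tag{7}
$$
The second line makes three replacements per round: $q_t^\star$ by $q_{t;h}^\star$ twice, and $q_t^K$ by $q_t^M$ once. All residuals have norm at most $2Q$, and each replacement moves one by at most $Q/T$. By (2), each costs at most $4Q^2/T$.

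Now apply Lemma 2.2 to the rounds of one residue class modulo $h+1$. If $t$ is the $k$th such round, take $H_kz=q_t^z$ and $y_k=q_{t;h}^\star$, with the norm $\|\cdot\|_\Sigma$. Lemma 2.1(a) gives $\|H_k\|^2\le\varepsilon m$, and the algorithm's iterate is exactly $M_t=z_k(0)$. By (2) and Lemma 2.2(b),
$$f_t(M_t)-f_t(z_k)\le4Q\,\|H_k(z_k(0)-z_k)\|_\Sigma\le4Q^2\lambda_k.$$
Together with Lemma 2.2(a), this shows that the class contributes at most $4Q^2\Lambda+dQ^2\le5Q^2\Lambda$ to the last sum in (7). There are $h+1$ classes, and the theorem follows. ∎

## 3 Proving Theorem 2: Least squares without delays

Let $v_t^M=(x_t^M,u_t^M)$ be the state and input at time $t$ when $\pi^M$ is run from the start. This pair is affine in $M$ and depends only on $w_1,\dots,w_{t-1}$. So the learner knows every policy's cost at time $t$ *before* acting, and can include it when choosing the leader.

**Algorithm 2 (Regularized leader).** At time $t$, play $u_t=-K_\infty x_t-q_t^{M_t}$, where
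$$M_t=\operatorname*{arg\,min}_{M\in\mathcal M}\Big\{\varepsilon\|M\|_{\mathrm F}^2+\sum_{s=1}^t\|v_s^M\|_\ell^2\Big\}.$$

The objective can be updated recursively using (5). As in Riccatitron, each round minimizes one strongly convex quadratic in $d$ variables over $\mathcal M$.

**Theorem 2.** *With $D=5\mu Q$ and $\varepsilon=(D/R)^2$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le7\mu^{3/2}D^2\Lambda=\widetilde O\big(d_xd_u\log^2T\cdot\beta^{9/2}\Psi^2\Gamma^{11/2}\kappa^4(1-\gamma)^{-3}\big).$$

**Proof.** We use Lemmas 2.1 and 2.2, but not Lemma 2.3. Since $R_x\preceq P\preceq\mu R_x$, we have $\|x\|_P\le\sqrt\mu\,\|(x,u)\|_\ell$ and $\gamma_\infty^2\le1-1/\mu$. The latter gives $(1-\gamma_\infty)^{-1}\le2\mu$.

*Bounding trajectories.* Suppose that (5) is driven by biases of $\Sigma$-norm at most $cQ$ and additive disturbances of norm at most $c$. Then (4) gives $\|x_t\|_P\le2\mu(cQ+c\sqrt\Gamma)\le4c\mu Q$, and (3) gives
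$$\|(x_t,u_t)\|_\ell\le\|x_t\|_P+\|q_t\|_\Sigma\le cD. \tag{8}$$
In particular, the learner's pair $v_t=(x_t,u_t)$, each $v_t^M$ with $M\in\mathcal M$, and each benchmark pair $v_t^K$ have norm at most $D$.

Write $v_t^M=H_tM-y_t$. The linear part $H_tM$ is the response to the biases $q_s^M$ with no additive disturbance. By Lemma 2.1(a), we may take $c=\sqrt m\|M\|_{\mathrm F}/R$ in (8), so $\|H_t\|^2\le\varepsilon m$. Thus Lemma 2.2 applies with the norm $\|\cdot\|_\ell$, and $M_t=z_t$.

*Comparing the leaders with the benchmark.* Fix $K\in\mathcal K_0$ and take $M$ from Lemma 2.1(b). The difference $v_t^M-v_t^K$ is the response to the biases $q_s^M-q_s^K$ with no additive disturbance, so its norm is at most $D/T$ by (8). Lemma 2.2(a) and (2) now give
$$\sum_{t=1}^T\|v_t^{M_t}\|_\ell^2\le J_T(\pi^M)+dD^2\le J_T(\pi^K)+(d+2)D^2. \tag{9}$$

*Comparing the learner with the leaders.* For $t\ge2$ we have $M_{t-1}=z_t(H_tM_{t-1})$, because $M_{t-1}$ minimizes the earlier terms of that objective and makes the last term vanish. By Lemma 2.2(b),
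$$\|v_t^{M_{t-1}}-v_t^{M_t}\|_\ell\le\lambda_t\|v_t^{M_{t-1}}\|_\ell\le\lambda_tD.$$
Let $e_t=x_t-x_t^{M_t}$, so that $e_1=0$. In round $t-1$, the learner and $\pi^{M_{t-1}}$ use the same bias and receive the same disturbance. Hence
$$e_t=Fe_{t-1}+\big(x_t^{M_{t-1}}-x_t^{M_t}\big). \tag{10}$$
It follows that $\|e_t\|_P\le\gamma_\infty\|e_{t-1}\|_P+\sqrt\mu\,D\lambda_t$, and summing gives $\sum_t\|e_t\|_P\le2\mu^{3/2}D\Lambda$.

Finally, $v_t-v_t^{M_t}=(e_t,-K_\infty e_t)$, so (2) and (4) yield
$$J_T(\pi^{\mathrm{alg}})-\sum_{t=1}^T\|v_t^{M_t}\|_\ell^2\le2D\sum_{t=1}^T\|e_t\|_P\le4\mu^{3/2}D^2\Lambda.$$
Adding (9) and using $d+2\le3\Lambda$ completes the proof. ∎

## 4 Conclusion

The regret bound for Riccatitron follows from telescoping the Riccati equation and from the sensitivity of least squares to its last label. The same sensitivity bound gives $O(\log^2T)$ regret for the regularized leader. One of these two logarithms comes from the memory $m$ of the disturbance-action class. Can an efficient controller avoid it, and match the $O(d_xd_u\log T)$ rate that Xu (2026) obtains by covering the feedback gains?
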